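# Exact Enumeration of Stopping Sets and Dead-End Sets, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdel-Ghaffar and Weber gave a formula for the stopping set enumerator of a binary parity-check matrix with $r$ rows, which can be evaluated in time $3^r$ up to a polynomial factor. For the full-rank $m$-row matrix of the Hamming code, they wrote the number of stopping sets of size $l$ as a sum of $O(l^2)$ exponentials in $m$. We extend both results to dead-end sets, which determine the exact failure probability of iterative erasure decoding. The base 3 survives this extension, but the Hamming formula necessarily grows to $\Omega((5/3)^l)$ exponentials. We then prove that the base 3 for stopping sets can be lowered if and only if the base 2 for counting exact covers can be lowered. An algorithm with base $c$ for either enumerator, even one restricted to full-rank matrices of shortened Hamming codes, counts exact covers and computes 0/1 permanents with every base above $2^{\log_3c}$.

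## I. Introduction

Consider a binary linear code given by an $r\times n$ parity-check matrix $\mathbf H$. Write $R$ for the set of rows and $C_j\subseteq R$ for the support of column $j$. A set of positions is a *stopping set* if the submatrix formed by its columns has no row of weight one. Unions of stopping sets are stopping sets, so every set of positions has a largest stopping subset, called its *core*. On the binary erasure channel, the iterative decoder recovers exactly the erased positions outside the core [2].

A set with a non-empty core is a *dead-end set* [3]. We call all other sets *peelable*. Let $S_l$, $D_l$, and $P_l$ count the stopping, dead-end, and peelable sets of size $l$, and let $S(x)$, $D(x)$, and $P(x)=(1+x)^n-D(x)$ be their generating polynomials. At erasure probability $\epsilon$, decoding fails with probability $\sum_l D_l\epsilon^l(1-\epsilon)^{n-l}$.

For $W\subseteq R$, let $z_W$ be the number of columns whose supports avoid $W$. For $T\subseteq W$, let
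$$Y_{W,T}(x)=\sum_{\mathcal Y}x^{|\mathcal Y|},$$
summed over the sets $\mathcal Y$ of positions whose *traces* $C_j\cap W$, $j\in\mathcal Y$, are non-empty and partition $T$. In particular, $Y_{W,\emptyset}=1$. In this notation, Abdel-Ghaffar and Weber [1, Theorem 1] proved that
$$S(x)=\sum_{W\subseteq R}(-1)^{|W|}\,Y_{W,W}(x)\,(1+x)^{z_W}.\tag{1}$$
For the full-rank matrix of the Hamming code of length $2^m-1$, they deduced that $S_l$ is a linear combination of at most $(l+1)^2$ functions $a^m$. This extended McEliece's expression for $S_3$ [4].

Stopping set enumerators were later found for highly redundant geometric matrices of several codes [5], and dead-end set enumerators of small examples appear in [3]. Finding a smallest non-empty stopping set is NP-hard [6], even approximately [7]. We know of no earlier formula for $D_l$ for the full-rank Hamming matrix, no earlier algorithm for $D(x)$ running in time $2^{O(r)}n^{O(1)}$, and no earlier hardness result that reaches the base 3 of (1).

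In this correspondence, we ask how far the two results of [1] can be taken. Both extend to dead-end sets. For the Hamming matrix, we show that the resulting sum of exponentials must have exponentially many terms. For general matrices, we show that (1) has the least possible dimension among linear column-by-column methods. Our main result concerns arbitrary algorithms: improving the base 3 of (1) is equivalent to improving the base 2 for counting the exact covers of an $N$-element set.

This last result is an unconditional reduction, not an unconditional lower bound on running time. It does not assume the Set Cover Conjecture [8], a statement about a decision problem that was recently refuted [9], [10]. We know of no base below 2 for counting exact covers. For the special case of the permanent [11], the base 2 was broken only recently [12], and the best base we know in the literature is about $1.9845$ [13]. Lowering the base of either enumerator from 3 to $2.963$ would already improve on it.

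Section II treats arbitrary linear codes. Section III derives the formula for Hamming codes and bounds its length. Section IV proves the reduction.

## II. Computing the Dead-End Set Enumerator for Linear Codes

We count recovered and unrecovered positions together. Let
$$E(x,y)=\sum_{\mathcal S\subseteq\{1,\dots,n\}}x^{|\mathcal S\setminus\operatorname{core}(\mathcal S)|}\,y^{|\operatorname{core}(\mathcal S)|},$$
so that $E(0,y)=S(y)$ and $E(x,0)=P(x)$. For $W\subseteq R$, let $E^W$, $S^W$, and $P^W$ be the enumerators of the submatrix whose columns avoid $W$.

The next identity combines the argument for (1) with the idea behind Robinson's recurrence for acyclic digraphs [14]. Weighted versions of that recurrence are studied in [15], [16].

**Theorem 1.** For every binary matrix $\mathbf H$ and every $Z\subseteq R$,
$$\sum_{Z\subseteq W\subseteq R}(-1)^{|W\setminus Z|}\,Y_{W,W\setminus Z}(x)\,E^W(x,y)=S^Z(y).\tag{2}$$

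**Proof.** For a set $\mathcal S$ of columns avoiding $Z$, let $O(\mathcal S)$ be the set of rows having weight one on $\mathcal S$. The sum $\sum_{T\subseteq O(\mathcal S)}(-1)^{|T|}$ is one if $\mathcal S$ is a stopping set and zero otherwise. Multiplying it by the monomial of $\mathcal S$ in $E^Z$ and summing over $\mathcal S$ gives $S^Z(y)$.

Now fix $T\subseteq R\setminus Z$ instead, and put $W=Z\cup T$. The sets with $T\subseteq O(\mathcal S)$ are exactly the disjoint unions $\mathcal Y\cup\mathcal S'$, where $\mathcal Y$ is counted by $Y_{W,T}$ and the columns of $\mathcal S'$ avoid $W$. Each column of $\mathcal Y$ is the only column of $\mathcal S$ meeting some row, so it belongs to no stopping subset of $\mathcal S$. Hence $\mathcal S$ and $\mathcal S'$ have the same core, and these sets contribute $(-1)^{|T|}Y_{W,T}(x)E^W(x,y)$. ∎

Setting $y=0$ in (2) and iterating, we obtain
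$$P(x)=\sum_{\emptyset=W_0\subsetneq\cdots\subsetneq W_s\subseteq R}\ \prod_{i=1}^s(-1)^{|W_i\setminus W_{i-1}|+1}\,Y_{W_i,W_i\setminus W_{i-1}}(x),\tag{3}$$
where the sum is over chains of every length $s\ge0$.

**Example 1.** Let $R=\{1,2\}$, with columns $\{1\}$, $\{2\}$, and $\{1,2\}$. For $|W|=1$, we have $Y_{W,W}=2x$ and $P^W=1+x$. Also, $Y_{R,R}=x+x^2$ and $P^R=1$. Thus (2) gives $P(x)=1+4x(1+x)-(x+x^2)=1+3x+3x^2$.

**Corollary 1.** The enumerators $E(x,y)$, $S(x)$, and $D(x)$ of a binary $r\times n$ matrix can be computed in time $3^r(r+n)^{O(1)}$.

**Proof.** Write $t^B=\prod_{i\in B}t_i$. For each $W$, multiply together the factors $1+xt^{C_j\cap W}$ with $C_j\cap W\ne\emptyset$, discarding monomials divisible by some $t_i^2$. This takes $O(n2^{|W|})$ operations on polynomials in $x$, and the coefficient of $t^T$ is $Y_{W,T}(x)$.

Applying (1) to the columns avoiding $Z$ gives
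$$S^Z(y)=\sum_{W\supseteq Z}(-1)^{|W\setminus Z|}\,Y_{W,W\setminus Z}(y)\,(1+y)^{z_W}.$$
Finally, solve (2) for $E^Z$ in order of decreasing $|Z|$. There are $3^r$ pairs $Z\subseteq W$, and all degrees and coefficient lengths are polynomial in $r+n$. ∎

Fix $r$. A *linear scheme of dimension $w$* for a function $f$ consists of complex vectors $\alpha,\omega$ and $w\times w$ matrices $M_C$, $C\subseteq R$, such that
$$f(\mathbf H)=\alpha M_{C_1}\cdots M_{C_n}\omega$$
for all binary matrices with $r$ rows. The syndrome trellis and the MacWilliams identity both count codewords by schemes of dimension $2^r$. The standard rank argument for such products (see, e.g., [17]) shows that (1) is an optimal scheme, and that no scheme attains Corollary 1 for dead-end sets when $r$ is large.

**Theorem 2.** The least dimension of a linear scheme for $S(1)$ is $3^r$. Every linear scheme for $P(1)$ has dimension at least $\lfloor r/2\rfloor!$.

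**Proof.** Formula (1) gives a scheme with one multilinear polynomial in $(t_i)_{i\in W}$ for each $W$. A column $C$ multiplies this polynomial by 2 if $C\cap W=\emptyset$, and by $1+t^{C\cap W}$ otherwise, with $t_i^2=0$. The dimension is $\sum_W2^{|W|}=3^r$.

Conversely, given a scheme, Möbius inversion shows that $\alpha(M_{C_1}-I)\cdots(M_{C_n}-I)\omega$ is the indicator that the set of all columns is counted. Hence any array of these indicators, indexed by a first and a second list of columns, has rank at most $w$.

For stopping sets, let each list contain each unit vector zero, one, or two times. The array is the $r$th Kronecker power of the invertible matrix with rows $101$, $011$, $111$.

For peelable sets, put $q=\lfloor r/2\rfloor$ and use rows $a_1,\dots,a_q,b_1,\dots,b_q$. Given linear orders $\sigma,\tau$ on $\{1,\dots,q\}$, take the first list to consist of the columns $\{a_i\}\cup\{b_j:i<_\sigma j\}$, and the second of the columns $\{b_j\}\cup\{a_i:j\le_\tau i\}$. A square matrix with ones on the diagonal is peelable exactly when its off-diagonal entries form an acyclic digraph. Here the digraph is acyclic if $\sigma=\tau$ and has a cycle of length two otherwise. The array is therefore the identity of order $q!$. ∎

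## III. Computing the Dead-End Set Enumerator for Hamming Codes

In this section, $r=m$, $n=2^m-1$, and the columns of $\mathbf H$ are all the non-zero vectors of length $m$.

For $d\ge1$, let $w_d$ be the number $d$ written with exactly $d$ binary digits:
$$w_1=1,\quad w_2=10,\quad w_3=011,\quad w_4=0100,\quad w_5=00101,\ \dots$$
Fix $l$, and let $0\le j<2^l$. A *parsing* of $j$ is a possibly empty sequence $(d_1,\dots,d_s)$ such that the $l$-digit binary expansion of $j$ is $w_{d_1}\cdots w_{d_s}$ followed by zeros, if any. Equivalently, $\sum_i d_i\le l$ and $j=\sum_i d_i2^{l-d_1-\cdots-d_i}$. Define
$$c(l,j)=\sum_{\text{parsings of }j}\frac{(-1)^s\,l!}{d_1!\cdots d_s!\,(l-d_1-\cdots-d_s)!}.\tag{4}$$

The next proof classifies matrices by the set of recovered positions, much as graphs are classified by the component of a vertex in [18].

**Lemma 1.** We have $l!\,P_l=\sum_{j=0}^{2^l-1}c(l,j)(2^l-j)^m$.

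**Proof.** A zero column is a stopping set, and so is a pair of equal columns. Hence $l!\,P_l$ is the number of all binary $m\times l$ matrices whose set of columns is peelable.

Fix any binary $m\times l$ matrix $\mathbf X$. For $J\subseteq\{1,\dots,l\}$, let $\mathbf X_J$ consist of the rows supported in $J$, restricted to the columns in $J$. Let $\pi(J)$ indicate that $J$ is peelable for $\mathbf X_J$. For $I\subseteq J$, let $\kappa(I,J)$ indicate that no row has support $I'\cup\{i\}$ with $I'\subseteq I$ and $i\in J\setminus I$. Thus $\kappa(I,J)=1$ says that $J\setminus I$ is a stopping set of $\mathbf X_J$. We claim that
$$\sum_{I\subseteq J}\pi(I)\kappa(I,J)=1.$$
Indeed, run the decoder on $\mathbf X_J$ with all positions erased, and let $I$ be the recovered set. Only rows supported in $I$ are used, so $\pi(I)=\kappa(I,J)=1$. Conversely, these two equalities imply that all of $I$ and none of $J\setminus I$ is recovered.

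Since $\kappa(J,J)=1$, solving for $\pi(J)$ and iterating gives
$$\pi(\{1,\dots,l\})=\sum_{\{1,\dots,l\}=J_0\supsetneq\cdots\supsetneq J_s}(-1)^s\prod_{i=1}^s\kappa(J_i,J_{i-1}).$$
Put $d_i=|J_{i-1}\setminus J_i|$. The $i$th factor forbids $d_i2^{|J_i|}$ row supports. These lie in $J_{i-1}$ but not in $J_i$, so different factors forbid different supports. The product is therefore one for exactly $(2^l-j)^m$ matrices $\mathbf X$, where $j=\sum_i d_i2^{|J_i|}$. The number of chains with given $d_1,\dots,d_s$ is the multinomial coefficient in (4). Summing over $\mathbf X$ completes the proof. ∎

Terms of (4) can cancel, so we look for integers with only one parsing.

**Lemma 2.** The number of $j$ with $c(l,j)\ne0$ is $\Omega((5/3)^l)$.

**Proof.** To a binary string $u$ of length $t$ and value $v$, assign the interval $I(u)=[v2^{-t},(v+1)2^{-t})$. Two prefixes of a common string have intersecting intervals.

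We have $I(w_1)=[1/2,1)$ and $I(w_2)=[1/2,3/4)$. For $d\ge2$, the interval $I(w_{d+1})$ lies to the left of $I(w_d)$, because $d+2\le2d$. For $d\ge3$, the interval $I(0w_d)$ lies between $I(w_{d+2})$ and $I(w_{d+1})$ and meets neither, because $d+3\le2d$. Consequently, for $d\ge3$:

- a string beginning with $w_d$ has no other word $w_e$ as a prefix;
- a string beginning with $0w_d$ has no word $w_e$ as a prefix.

Call the strings $w_d$ and $w_1^{\,a}w_2w_d$, with $a\ge0$ and $d\ge3$, *segments*. A concatenation of segments has exactly one parsing. For a segment $w_d$, the next word is forced by the first property. In a segment $w_1^{\,a}w_2w_d$, the first $a$ words are forced because the remaining string begins with $11$. The next word must be $w_2$, since $w_1$ would leave a string beginning with $0w_d$. The parsing cannot end early, as every word contains a one.

Thus distinct sequences of segments of total length $l$ give distinct $j$ with $c(l,j)\ne0$. Let $g_l$ count these sequences, and let $e_t$ count the segments of length $t$. Then
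$$\sum_te_tx^t=\Big(1+\frac{x^2}{1-x}\Big)\frac{x^3}{1-x},$$
which equals $1.026$ at $x=3/5$. Choose $t_0$ with $\sum_{t\le t_0}e_t(3/5)^t\ge1$. We have $g_l\ge1$ for $l\ge3$, and $g_l\ge\sum_{t\le t_0}e_tg_{l-t}$ for $l\ge t_0+3$. By induction, $g_l\ge(5/3)^{l-t_0-2}$ for all $l\ge3$. ∎

**Theorem 3.** For the full-rank parity-check matrix of the binary Hamming code of length $2^m-1$,
$$D_l=\binom{2^m-1}{l}-\frac1{l!}\sum_{j=0}^{2^l-1}c(l,j)(2^l-j)^m.$$
If $D_l=\sum_{i=1}^q\gamma_ia_i^m$ for all sufficiently large $m$, with complex $\gamma_i,a_i$ independent of $m$, then $q=\Omega((5/3)^l)$.

**Proof.** The formula is Lemma 1. The binomial coefficient is a combination of the $l+1$ functions $(2^i)^m$, $0\le i\le l$, so it cancels at most $l+1$ of the terms counted in Lemma 2. By the Vandermonde determinant, exponentials with distinct non-zero bases are linearly independent on every tail of the integers. Hence every remaining base occurs among the $a_i$. ∎

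Theorem 3 gives $D_3=S_3$ and
$$\begin{aligned}
24D_4={}&12^m+4\cdot10^m-4\cdot9^m-18\cdot6^m+8\cdot5^m+11\cdot4^m+12\cdot3^m-14\cdot2^m,\\
120D_5={}&27^m+5\cdot24^m-5\cdot23^m+10\cdot20^m-30\cdot18^m+20\cdot17^m\\
&-10\cdot13^m-65\cdot12^m+30\cdot11^m+70\cdot10^m-40\cdot9^m+35\cdot8^m\\
&+90\cdot6^m-40\cdot5^m-105\cdot4^m-60\cdot3^m+94\cdot2^m.
\end{aligned}$$
As a check, peelable sets of size $m$ correspond to labelled acyclic digraphs on $m$ vertices. For $m=3,4,5$, the formulas give $P_m=25,\ 543,\ 29281$, which are the known numbers of such digraphs [14].

## IV. Bounding the Cost of Enumeration for Shortened Hamming Codes

Given a list of $M\ge1$ non-empty subsets of an $N$-element set, with repetitions allowed, an *exact cover* is a sublist that partitions the set. An algorithm for counting exact covers has *base* $c\ge1$ if it is deterministic and runs in time $c^N(N+M)^{O(1)}$. The product in the proof of Corollary 1 gives base 2. Likewise, an algorithm on $r\times n$ matrices has base $c$ if it runs in time $c^r(r+n)^{O(1)}$.

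Call a matrix *simple* if it has full row rank and distinct non-zero columns. These are the full-rank parity-check matrices of shortened Hamming codes.

Our aim is to make each row do the work of $\log_23$ elements. Consider a term of (1) with $|W|=2r/3$. The factor $Y_{W,W}$ counts exact covers of $2r/3$ elements. The choice of $W$ carries about $(\log_23-2/3)r$ further bits, which we use for inclusion–exclusion, as in [19], over the remaining elements. The encoding by blocks follows an idea of [20]. The difficulty is that a column must use the same rows both to cover elements and to read $W$, so it may misread $W$. An error-correcting code will rule this out.

We first allow columns to have negative multiplicities. Let $F=\sum_{C\subseteq R}f_Ct^C$ be a multilinear polynomial, where $|R|\ge2$. Let $F|_W$ be obtained by setting $t_i=1$ for $i\notin W$. Write $[t^B]$ for the coefficient of $t^B$, and put
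$$Y^F_{W,T}=\sum_{\text{partitions }\Pi\text{ of }T}\ \prod_{B\in\Pi}[t^B]\,F|_W .$$
Define $\Phi(F)=\sum_W(-1)^{|W|}Y^F_{W,W}$. Define $\Psi(F)$ to be the right side of (3) with $Y^F$ in place of $Y(x)$. If $f_C$ is the number of columns of a matrix with support $C$, then $Y^F_{W,T}=Y_{W,T}(1)$.

**Lemma 3.** Suppose that $S(1)$ can be computed with base $c$ for simple matrices. Then $\Phi(F)$ can be computed in time $c^{|R|}\ell^{O(1)}$ for every $F$ with integer coefficients whose list of terms has length $\ell\ge|R|$ in bits. The same holds with $D(1)$ and $\Psi(F)$.

**Proof.** Both $|\Phi(F)|$ and $|\Psi(F)|$ are at most $2^{O(\ell^2)}$. By the Chinese remainder theorem, it suffices to compute them modulo the odd primes $p\le\ell^{O(1)}$.

For each non-empty $C$ with $f_C\ne0$ or $|C|\le2$, choose $\mu_C$ such that
$$p(p-1)<\mu_C\le2p(p-1),\qquad \mu_C\equiv f_C\pmod p,\qquad \mu_C\equiv0\pmod{p-1}.$$
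Let $\mathbf H_0$ have $\mu_C$ columns with support $C$. Every $z_W$ is divisible by $p-1$, so $2^{z_W}\equiv1\pmod p$. By (1) and (3), $\mathbf H_0$ satisfies $S(1)\equiv\Phi(F)$ and $P(1)\equiv\Psi(F)$ modulo $p$.

Append $\lceil\log_2(2p^2)\rceil$ *tag rows* and one all-one row $\rho$. Give the copies of each column distinct tags, including the zero tag and all unit tags. The resulting matrix $\mathbf H_1$ has distinct non-zero columns. Its column space contains the unit vectors of the tag rows, as sums of two copies of one column. It contains the unit vector of $\rho$, as the sum of the zero-tagged columns $\{i\}$, $\{i'\}$, $\{i,i'\}$. The singleton columns then give all other unit vectors. Hence $\mathbf H_1$ is simple.

Now add a column $v$ whose support is the set of tag rows, and a column $u$ whose support is that set together with $\rho$. Let $\mathcal S$ be a set of old columns. On $\mathcal S\cup\{u,v\}$, every tag row has weight at least two, and $\rho$ has weight $|\mathcal S|+1$. Hence $\mathcal S\cup\{u,v\}$ is a stopping set if and only if $\mathcal S$ is a non-empty stopping set of $\mathbf H_0$.

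Furthermore, $\{u,v\}$ is peelable, and the old columns of any stopping set form a stopping set of $\mathbf H_0$. Hence $\mathcal S\cup\{u,v\}$ is a dead-end set if and only if $\mathcal S$ is a dead-end set of $\mathbf H_0$.

The sets containing both $u$ and $v$ are counted by inclusion–exclusion from the four matrices obtained by adding a subset of $\{u,v\}$ to $\mathbf H_1$. All four are simple, with $|R|+O(\log\ell)$ rows and $\ell^{O(1)}$ columns. ∎

From now on, fix $0<\eta\le1/4$ and a positive multiple $b$ of 3. Implied constants may depend on both. Put
$$a=2b/3,\qquad h=\Big\lfloor\log_2\binom ba\Big\rfloor .$$
Since $\binom ba2^a$ is the largest of the $b+1$ terms in the expansion of $(1+2)^b$,
$$(a+h)/b\to\log_23\quad\text{as }b\to\infty.\tag{5}$$
The next lemma puts an instance into a convenient form. Its second step adapts the merging of sets in [8].

**Lemma 4.** For large $N$, one can construct in time $2^{\eta N}(N+M)^{O(1)}$ at most $2^{\eta N}$ lists whose numbers of exact covers add up to that of the given list, and each of which has the following properties.

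1. The ground set is the disjoint union of sets $U'_1,\dots,U'_K$ of size $a$ and $U''_1,\dots,U''_K$ of size $h$, where $N\le(a+h)K\le(1+\eta)N+O(1)$.
2. There are $(N+M)^{O(1)}$ members, each of size at most $k=O(\log(M+1))$.
3. Every member meets $U'=\bigcup_jU'_j$.

**Proof.** Put $k_0=\lceil\eta^{-1}\log_2(M+1)\rceil$. An exact cover has at most $N/k_0$ members of size greater than $k_0$. Hence there are at most $(M+1)^{N/k_0}\le2^{\eta N}$ choices for these members. For each pairwise disjoint choice, form a list from the members of size at most $k_0$ that avoid the chosen sets, together with one singleton for each element already covered.

Next, order the ground set and cut it into $\lceil N/g\rceil$ intervals of length at most $g=\lceil1/\eta\rceil$. For each interval $I$, introduce a new element $e_I$. For each possibly empty sublist of pairwise disjoint members with least elements in $I$, form the union of these members with $\{e_I\}$. Take these unions as the new list. Exact covers of the old and new lists correspond bijectively. Each union involves at most $g$ old members, which gives the second property with $k=gk_0+1$.

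Finally, add fewer than $a+h$ new elements, each with its own singleton, to make the number of elements a multiple $(a+h)K$ of $a+h$. Every member contains a new element. There are at most $\eta N+O(1)$ new elements, whereas $aK\ge2N/5$ because $h\le b$. So all of them can be placed in $U'$. ∎

Fix such a list, and put $U''=\bigcup_jU''_j$. For $Z\subseteq U''$, let $X_Z$ count the sublists whose traces on $U'$ partition $U'$, and whose traces on $U''$ lie in $Z$ and have sizes adding up to $hK$. Sets of total size $hK$ that cover $U''$ must partition it. By inclusion–exclusion, the number of exact covers is therefore
$$\sum_{Z\subseteq U''}(-1)^{|U''\setminus Z|}X_Z.\tag{6}$$

We use the expander codes of Sipser and Spielman [21] in the following form. *For each $\eta>0$ there are constants $\delta>0$ and $w$ such that, for all large $K$, one can construct in polynomial time a binary parity-check matrix with $K$ columns, at most $\eta K$ rows, row and column weights at most $w$, and no non-zero codeword of weight at most $\delta K$.* Their construction gives lengths with bounded consecutive ratios, and deleting columns gives the other lengths.

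Let $Q_1,\dots,Q_v\subseteq\{1,\dots,K\}$ be the non-empty row supports of this matrix, and call them *checks*. Assume for now that
$$1\le k\le\delta K.\tag{7}$$
In particular, every $j$ belongs to a check.

Identify $Z\subseteq U''$ with the word $(z_1,\dots,z_K)$, where $z_j=Z\cap U''_j$ is regarded as an element of $\mathbb F_2^h$. Its *syndrome* $\sigma$ has entries $\sigma_q=\sum_{j\in Q_q}z_j$. There are at most $2^{\eta hK}$ syndromes. Considering each of the $h$ coordinates separately, we see that distinct words with the same syndrome differ in more than $\delta K$ places. Let $X(\sigma)$ be the part of (6) coming from words with syndrome $\sigma$.

We now construct a polynomial that yields $X(\sigma)$. The row set $R$ consists of blocks $R_1,\dots,R_K$ of size $b$ and $L=K+v$ *labels* $\lambda_1,\dots,\lambda_L$, with $\lambda_{L+1}=\lambda_1$. For each $j$, assign distinct $a$-subsets $T_j(z)\subseteq R_j$ to the $2^h$ values of $z$, and fix bijections $\varphi_{j,z}:U'_j\to T_j(z)$. Put
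$$G_j(z)=t^{R_j\setminus T_j(z)}\prod_{i\in T_j(z)}(1-t_i).$$
For $1\le j\le K$ and $1\le q\le v$, define
$$V_j=\sum_{z\subseteq U''_j}(-1)^{h-|z|}G_j(z),\qquad V_{K+q}=\sum_{\substack{(z_j)_{j\in Q_q}\\ \sum_jz_j=\sigma_q}}\ \prod_{j\in Q_q}G_j(z_j).$$

For a member $A$ of the list, let $J(A)$ be the set of $j$ for which $A$ meets $U'_j\cup U''_j$. Let $J^+(A)\supseteq J(A)$ be the union of the checks meeting $J(A)$, so that $|J^+(A)|\le w^2k$. Call $(z_j)_{j\in J^+(A)}$ *admissible* if it agrees with $\sigma$ on these checks and $A\cap U''_j\subseteq z_j$ for all $j\in J^+(A)$. Put
$$F_A=\sum_{(z_j)\text{ admissible}}\ \prod_{j\in J^+(A)}t^{(R_j\setminus T_j(z_j))\,\cup\,\varphi_{j,z_j}(A\cap U'_j)}.$$
With auxiliary variables $u_1,\dots,u_L,y_1,y_2$, let
$$F=\sum_{\nu=1}^Lu_\nu\,t_{\lambda_\nu}(1-t_{\lambda_{\nu+1}})V_\nu+\sum_Ay_1^{|A\cap U'|}y_2^{|A\cap U''|}(1-t_{\lambda_1})F_A.\tag{8}$$
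This polynomial is multilinear in the $t_i$. We call the summands of the first sum *guards*.

**Lemma 5.** Assume (7). The coefficient of $u_1\cdots u_L\,y_1^{aK}y_2^{hK}$ is $(-1)^{L+aK}X(\sigma)$ in $\Phi(F)$, and is the negative of this in $\Psi(F)$.

**Proof.** A term of $\Psi(F)$ is specified by a chain, a partition of each $W_i\setminus W_{i-1}$, and a choice of one summand of (8) for each part. A part $B$ at step $i$ contributes the coefficient of $t^B$ in its summand restricted to $W_i$. The terms of $\Phi(F)-1$ are those with a one-step chain, with the opposite sign. Consider a non-zero term contributing to the stated monomial. It uses every guard exactly once.

*All guards are used at the first step.* Let guard $\nu$ be used at step $s_\nu$. Its factor $1-t_{\lambda_{\nu+1}}$ vanishes unless $\lambda_{\nu+1}\in W_{s_\nu}$. Thus each label $\lambda_\nu$ enters the chain at some step $e_\nu$, and $e_{\nu+1}\le s_\nu$. If $e_\nu<s_\nu$, the factor $t_{\lambda_\nu}$ would force the part of guard $\nu$ to contain a row from an earlier step. Hence
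$$e_{\nu+1}\le s_\nu\le e_\nu$$
for all $\nu$. Going around the cycle shows that all these numbers are equal. The factor $1-t_{\lambda_1}$ prevents any $F_A$ from being used before this common step, so it is step 1. The part of guard $\nu$ contains $\lambda_\nu$, and this accounts for all the labels.

*There is no further step.* Put $W=W_1$. Since $G_j(z)|_W=0$ unless $T_j(z)\subseteq W$, guard $j$ forces $|W\cap R_j|=a+\varepsilon_j$ with $\varepsilon_j\ge0$. For $j\in J^+(A)$, a monomial of $F_A$ contains $b-a+|A\cap U'_j|$ rows of $R_j$. At least $|A\cap U'_j|$ of them lie in $W$. As $A$ meets $U'$, every monomial of $F_A$ meets $W$, so $F_A$ cannot be used at a later step. The chain therefore has one step, and it remains to evaluate the coefficient in $\Phi(F)$.

*Every part has the least possible size.* If a guard involves block $j$, each of its monomials contains at least $b-a$ rows of $R_j$. Its part then contains at least $\varepsilon_j$ of these rows. Each block is involved in at least two guards. The exponent of $y_1$ shows that the sizes $|A\cap U'|$ of the members used add up to $aK$. Counting the rows of $W$ in the blocks gives
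$$aK+\sum_j\varepsilon_j\ \ge\ 2\sum_j\varepsilon_j+aK.$$
So all $\varepsilon_j$ vanish, and equality holds throughout. The part of guard $\nu$ is $\{\lambda_\nu\}$, and the part of a member $A$ has exactly $|A\cap U'_j|$ rows in each $R_j$.

*The guards select a word with syndrome $\sigma$.* Now $G_j(z)|_W$ has constant term one if $T_j(z)=W\cap R_j$, and vanishes otherwise. Thus the guards contribute zero unless $W\cap R_j=T_j(z_j)$ for all $j$, where $Z=(z_1,\dots,z_K)$ has syndrome $\sigma$. In that case they contribute $(-1)^{|U''\setminus Z|}u_1\cdots u_L$.

*Every member reads this word correctly.* Suppose that the part $B$ of $A$ is the trace on $W$ of the monomial of an admissible $(z'_j)$. For $j\in J^+(A)\setminus J(A)$, the part has no row in $R_j$. Hence $R_j\setminus T_j(z'_j)$ avoids $T_j(z_j)$, which means that $z'_j=z_j$.

Replace $z_j$ by $z'_j$ in $Z$ for all $j\in J(A)$. The checks meeting $J(A)$ still agree with $\sigma$ by admissibility, and the other checks are unaffected. The new word has syndrome $\sigma$ and differs from $Z$ in at most $k\le\delta K$ places, so it equals $Z$. Therefore
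$$A\cap U''\subseteq Z\qquad\text{and}\qquad B=\bigcup_j\varphi_{j,z_j}(A\cap U'_j).$$
Conversely, under these two conditions, the restriction of $Z$ is admissible and is the only admissible choice giving $B$. Hence $[t^B]F_A|_W=1$.

For fixed $Z$, the surviving terms thus correspond bijectively to the sublists counted by $X_Z$. Since $|W|=L+aK$, summing over $Z$ proves the lemma. ∎

Let $\beta_X$, $\beta_S$, and $\beta_D$ be the infima of the bases for counting exact covers, computing $S(x)$, and computing $D(x)$, respectively. Lemmas 3–5 lead to our main result.

**Theorem 4.** If $S(1)$ or $D(1)$ can be computed with base $c$ for full-rank parity-check matrices of shortened binary Hamming codes, then $\beta_X\le2^{\log_3c}$. Moreover,
$$\beta_X^{\log_23}\le\beta_S\le1+\beta_X\qquad\text{and}\qquad\beta_X^{\log_23}\le\beta_D\le3.$$
In particular, $\beta_S<3$ if and only if $\beta_X<2$.

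**Proof.** Consider an exact cover instance. If $N$ is bounded or (7) fails, then $N=O(\log(M+1))$, and the algorithm with base 2 runs in polynomial time. Otherwise, form (8) for each list of Lemma 4 and each syndrome. Each guard has $O(1)$ monomials, and each $F_A$ has at most $2^{hw^2k}$. So $F$ can be written down in time $(N+M)^{O(1)}$.

To extract the coefficient in Lemma 5, take $I\subseteq\{1,\dots,L\}$, and set $u_\nu=u$ for $\nu\in I$ and $u_\nu=0$ otherwise. Summing over $I$ with sign $(-1)^{L-|I|}$ keeps exactly the monomials that contain every $u_\nu$. The required number is then the coefficient of $u^Ly_1^{aK}y_2^{hK}$. All degrees are at most $k|R|$, so interpolation finds it from polynomially many integer points. Lemma 3 evaluates $\Phi$ or $\Psi$ at each point.

Since $|R|=bK+L$ and $L\le2K$, the total time is at most
$$2^{\eta N}\cdot2^{\eta hK}\cdot2^{2K}\cdot c^{(b+2)K}\cdot(N+M)^{O(1)}.$$
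Here $K\le(1+\eta)N/(a+h)+O(1)$. By (5), the base tends to $c^{1/\log_23}=2^{\log_3c}$ as $\eta\to0$ and $b\to\infty$. This proves the first statement and both lower bounds.

Corollary 1 gives $\beta_D\le3$. Finally, suppose that exact covers can be counted with base $c'$. For a positive integer $x$, the value $Y_{W,W}(x)$ is the number of exact covers of $W$ by the non-empty traces of the columns, each listed $x$ times. Interpolation gives the polynomial $Y_{W,W}$ in time $c'^{\,|W|}(r+n)^{O(1)}$. As $\sum_Wc'^{\,|W|}=(1+c')^r$, formula (1) yields $\beta_S\le1+\beta_X$. ∎

**Corollary 2.** Under the hypothesis of Theorem 4, the permanent of an $N\times N$ matrix of zeros and ones can be computed in time $O(\gamma^N)$ for every $\gamma>2^{\log_3c}$.

**Proof.** We group rows as in [11]. Split the rows into $\lceil N/g\rceil$ groups of size at most $g$, and introduce an element $e_I$ for each group $I$. For every matching of the rows of $I$ to distinct columns along entries equal to one, list the set consisting of $e_I$ and these columns. The number of exact covers is the permanent. There are $N+\lceil N/g\rceil$ elements and at most $N^{g+1}$ sets. Apply Theorem 4 with $g$ a large constant. ∎

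The permanent algorithm of [13] runs in time $2^{0.988737N}N^{O(1)}$, and $3^{0.988737}=2.9631\ldots$ Hence an algorithm with base $2.963$ for either enumerator, even for shortened Hamming codes alone, would give an exponential improvement on it.
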